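# Semismoothness Criteria for the Sobolev Projection in Shape Optimization with Geometric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric projection onto the pointwise constraint $(\mathrm{id}+u)(\Gamma)\subset C$ in the space $H^s$ of boundary displacements. Here $\Gamma$ is a smooth closed curve ($d=2$) or surface ($d=3$), $C$ is smooth and convex, and $\frac{d+1}2<s\le\frac52$. We give an explicit generalized differential with a curvature term and use a norm gap of one derivative. The contact set need not be finite or a manifold. For curves we characterize the points of semismoothness by a local condition, which holds under strict complementarity and whenever weakly active contact has finite order. For surfaces we prove a sufficient condition. In both dimensions we characterize the points at which the differential is continuous, jointly with the Moreau–Yosida parameter. Under these conditions, a second-order condition and a regularity assumption on the shape derivative, a semismooth Newton method converges locally superlinearly for the unregularized shape optimization problem. At points of continuity the convergence is uniform in all large regularization parameters.

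**Keywords** Shape Optimization · Geometric Constraints · Metric Projection · Semismooth Newton · Moreau–Yosida Regularization · Spectral Synthesis

## 1 Introduction

In the method of mappings a shape is described by a displacement $u$ of a reference boundary $\Gamma\subset\mathbb R^d$. If the displaced boundary has to stay in a closed convex set $C$, one obtains a problem of the form

$$\min_{u\in\mathscr U_{ad}}\ j(u):=f(u)+\tfrac12\|u\|_{\mathscr U}^2,\qquad \mathscr U_{ad}=\{u\in\mathscr U\mid x+u(x)\in C\ \ \forall x\in\Gamma\}.\tag{1}$$

The reduced shape functional $f$ contains the state equation, and we have divided by the Tikhonov parameter. The Hilbert space $\mathscr U$ embeds into $C^1$. The optimality condition is $u=P(u-\nabla j(u))$, where $P$ is the $\mathscr U$-projection onto $\mathscr U_{ad}$.

Keuthen and Ulbrich [11, section 3] identify the lack of a semismoothness concept for $P$ as the obstacle to solving this equation by Newton's method. They therefore use a Moreau–Yosida penalty and path-following in the manner of [8], and obtain superlinear convergence for each fixed penalty parameter $\gamma$. We treat $P$ itself. For smooth closed $\Gamma$, smooth convex $C$ and $\mathscr U=H^s(\Gamma)^d$ with $\frac{d+1}2<s\le\frac52$, we construct an explicit differential $\partial P$ for $P:H^{s+1}\to H^s$ and prove the following.

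- On curves, $P$ is $\partial P$-semismooth at $v$ if and only if $P(v)$ has no *rocking* contact point (Theorem 1). Such points lie outside the support of the multiplier, and for smooth $v$ the contact there has infinite order. On surfaces, $P$ is $\partial P$-semismooth if no contact point is *thin* and all weakly active points are *clean*. For $v\in C^4$ this holds, for instance, if the multiplier has positive upper area density at every contact point.
- The differentials of $P$ and of its Moreau–Yosida approximations have a common limit as the argument tends to $v$ and $\gamma\to\infty$ if and only if strict complementarity holds and no contact point is thin (Theorem 2). Curves have no thin points.
- Suppose that $f'$ takes values in $H^{1-s}$ in a differentiable way and that a second-order condition holds. At points of semismoothness, Newton's method for the unregularized equation converges locally superlinearly. In the situation of Theorem 2, the radius and rate of convergence are uniform in large $\gamma$, and one Newton step per value of $\gamma$ suffices, however fast $\gamma$ grows (Theorem 3). On curves, for almost every linear perturbation of $j$, this applies to all solutions at which $j''$ is positive definite (Corollary 2).

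Newton differentiability of Sobolev projections was established by Christof and Wachsmuth [5,6] for $H^1$ and has been applied to inverse homogenization in [4]. Their proofs use truncation, pointwise convexity of the solution map, and polyhedricity in the sense of Mignot [12] and Haraux [7]. These tools are not available in spaces that embed into $C^1$. As noted in [6, Remark 3.9], without polyhedricity a curvature term appears whose dependence on the base point is hard to control. Sensitivity of the projection in $H^2_0$ was studied in [14]. For nondegenerate contact, the curvature term below is the familiar one from semi-infinite programming [10,3]. It also occurs at touch points of state constrained control problems with finitely many junctions [2]. Our task is to control it when the contact set is irregular and changes with the base point.

The proof rests on a simple observation. The gap function $w\ge0$ and the multiplier $\mu$ satisfy $\mu\nabla w=0$ in addition to $\mu w=0$. The linearization of the first relation survives weak limits, both for difference quotients and for generalized derivatives. We show that it identifies the curvature term, by induction on the rank of the Hessian of $w$ and Netrusov's spectral synthesis theorem [1]. The passage from weak to strong convergence by an energy identity follows the idea of [6, Theorem 4.4]. The Newton scheme has the form used in [5].

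Section 2 fixes the setting. The differential and the types of contact points are introduced in sections 3.1 and 3.2, and the curvature identity is proved in section 3.3. Sections 3.4–3.6 contain the three theorems. In section 4 we verify the assumption on $f$ for a potential flow and show that some condition on the contact is needed for any choice of differential.

We write $c$ for generic constants, $\mathbf H^s=H^s(\Gamma)^d$ and $w_-=\max(-w,0)$. The norm and inner product of $\mathscr U$ carry no index. Gradients of functions on $\Gamma$ are tangential, and $\xi$ denotes a tangent vector field.

## 2 Shape optimization problem

### 2.1 The setting

**Assumption 1**

1. *$d\in\{2,3\}$, and $\Gamma\subset\mathbb R^d$ is a compact $C^\infty$ hypersurface without boundary.*
2. *$C\subset\mathbb R^d$ is closed and convex, with nonempty interior and $C^\infty$ boundary.*
3. *$\mathscr U=\mathbf H^s$ with $\frac{d+1}2<s\le\frac52$. Its inner product is $(u,z)=\langle Au,z\rangle$, where $A$ is an elliptic pseudodifferential operator of order $2s$, for example $(1-\Delta_\Gamma)^s$.*

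This assumption holds throughout. It covers $H^2$ on curves, the Sobolev order used in the example of [11]. In both dimensions it covers $H^{5/2}$, the trace space of $H^3$ domain displacements.

We set $\mathscr X=\mathbf H^{s+1}$. The embeddings $\mathscr X\hookrightarrow\mathscr U$, $H^s\hookrightarrow C^1$ and $H^{s+1}\hookrightarrow C^2$ are compact, and finite measures embed compactly into $H^{1-s}$. The spaces $H^s$ and $H^{s+1}$ are algebras on which smooth superposition operators are smooth. The operator $A^{-1}$ is pseudodifferential of order $-2s$, so it is pseudolocal and maps $\mathbf H^{1-s}$ to $\mathscr X$.

Fix $b\in C^\infty(\mathbb R^d)$ that is positive in $\operatorname{int}C$ and equals the signed distance to $\partial C$ on a neighborhood of $\mathbb R^d\setminus\operatorname{int}C$. On $\{b\le0\}$ we have $|\nabla b|=1$ and $D^2b\le0$. With $u\in\mathscr U$ we associate

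$$\tau=\mathrm{id}+u,\qquad w=b(\tau),\qquad n=\nabla b(\tau).$$

Thus $u\in\mathscr U_{ad}$ if and only if $w\ge0$. The regularized objective of [11] is $j_\gamma=j+\frac\gamma2\|w_-\|_{L^2}^2$. We define the nonexpansive maps

$$P_\gamma(v)=\operatorname*{argmin}_{u\in\mathscr U}\ \tfrac12\|u-v\|^2+\tfrac\gamma2\|w_-\|^2_{L^2}\quad(0<\gamma<\infty),\qquad P_\infty=P .$$

The next assumption is needed only in section 3.6.

**Assumption 2** *$f$ is twice continuously differentiable on an open set $\mathscr O\subset\mathscr U$, and $f'\in C^1(\mathscr O,\mathbf H^{1-s})$.*

Then $\Phi:=-A^{-1}f'\in C^1(\mathscr O,\mathscr X)$. The stationary points of $j_\gamma$, and for $\gamma=\infty$ those of (1), are the solutions of

$$u=P_\gamma(\Phi(u)).\tag{2}$$

### 2.2 Multipliers and regularity

**Lemma 1** *(i) We have $u=P_\gamma(v)$ if and only if*

$$A(u-v)=n\mu,\tag{3}$$

*where $\mu=\gamma w_-$ for $\gamma<\infty$. For $\gamma=\infty$ the conditions are that $w\ge0$ and that $\mu\ge0$ is a measure supported in $\{w=0\}$.*

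*(ii) Let $v_k\to v$ in $\mathscr X$ and $\gamma_k\to\infty$, where $\gamma_k=\infty$ is allowed. Then $u_k=P_{\gamma_k}(v_k)\to u=P(v)$ in $\mathscr X$, and $\mu_k\to\mu$ in $H^{-s}$ and weakly-$*$ as measures.*

*Proof* (i) The case $\gamma<\infty$ is clear, and sufficiency for $\gamma=\infty$ follows from the convexity of $C$. Let $u=P(v)$ and $\lambda=A(u-v)$. If $n\cdot z>0$ on $\{w=0\}$, then $u+tz\in\mathscr U_{ad}$ for small $t>0$, so $\langle\lambda,z\rangle\ge0$. Adding $\varepsilon n$ to $z$ extends this to the case $n\cdot z\ge0$ on $\{w=0\}$. Hence $\mu=n\cdot\lambda$ is a nonnegative measure on $\{w=0\}$, and $\lambda$ annihilates every $z-(n\cdot z)n$. This is (3).

(ii) Comparison with $P(v)$ in the definition of $P_\gamma(v)$ shows that $\|P_\gamma(v)-v\|\le\|P(v)-v\|$ and that weak limits of $P_\gamma(v)$ are feasible. Thus $P_\gamma(v)\to P(v)$, and so $u_k\to u$ in $\mathscr U$. Consequently $\mu_k=n_k\cdot A(u_k-v_k)\to\mu$ in $H^{-s}$, and the masses are bounded. By compactness $n_k\mu_k\to n\mu$ in $\mathbf H^{1-s}$. Now apply $A^{-1}$. □

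## 3 Projection onto pointwise geometric shape constraints

### 3.1 The generalized differential

Let $v\in\mathscr X$ and $u=P(v)$. Then $w\in H^{s+1}\subset C^2$. We write

$$Z=\{w=0\},\qquad F=\operatorname{supp}\mu\subset Z,\qquad W=\text{covariant Hessian of }w .$$

On $Z$ we have $\nabla w=0$ and $W\ge0$. The points of $Z\setminus F$ are called *weakly active*, and *strict complementarity* means $Z=F$. For $\zeta\in H^s$ let

$$Q(\zeta)=\sup_{\xi\in C^\infty}\int(2\xi\cdot\nabla\zeta-\xi\cdot W\xi)\,d\mu=
\begin{cases}\int\nabla\zeta\cdot W^\dagger\nabla\zeta\,d\mu&\text{if }\nabla\zeta\in\operatorname{ran}W\ \ \mu\text{-a.e.},\\ \infty&\text{otherwise.}\end{cases}\tag{4}$$

Here $W^\dagger$ is the pseudoinverse. The equality follows by approximating $(W+\varepsilon)^{-1}\nabla\zeta$ uniformly on $F$ by smooth fields and letting $\varepsilon\downarrow0$. The first expression shows that $Q$ is lower semicontinuous. We set

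$$\mathscr D=\{\zeta\in H^s\mid\zeta=0\text{ on }F,\ Q(\zeta)<\infty\}$$

and denote the bilinear form on $\mathscr D$ by $Q(\cdot,\cdot)$. For $\xi\in H^s$, the function $\xi\cdot\nabla w\in H^s$ vanishes on $Z$ and has gradient $W\xi$ there. Hence it belongs to $\mathscr D$, and

$$Q(\zeta,\xi\cdot\nabla w)=\int\xi\cdot\nabla\zeta\,d\mu\qquad\forall\zeta\in\mathscr D.\tag{5}$$

The curvature of $\partial C$ enters through the compact nonnegative operator $B:\mathscr U\to\mathscr U^*$ given by $Bz=-D^2b(\tau)z\,\mu$.

**Definition 1** For a closed set $S$ with $F\subset S\subset Z$ let

$$\mathscr U_S=\{z\in\mathscr U\mid n\cdot z\in\mathscr D,\ n\cdot z=0\text{ on }S\}.$$

For $h\in\mathscr U$ let $z=G_Sh\in\mathscr U_S$ solve

$$a(z,\tilde z):=(z,\tilde z)+\langle Bz,\tilde z\rangle+Q(n\cdot z,n\cdot\tilde z)=(h,\tilde z)\qquad\forall\tilde z\in\mathscr U_S.\tag{6}$$

The set of these operators $G_S$ is $\partial P(v)=\partial P_\infty(v)$. For $\gamma<\infty$ we form $w,n,\mu,B$ at $P_\gamma(v)$, and $\partial P_\gamma(v)$ consists of the solution operators $h\mapsto z$ of

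$$Az+Bz+\gamma\chi\,(n\cdot z)\,n=Ah,\qquad \chi\in L^\infty,\quad 1_{\{w<0\}}\le\chi\le1_{\{w\le0\}}.\tag{7}$$

The space $\mathscr U_S$ is complete with respect to $a$ by lower semicontinuity of $Q$, so (6) is uniquely solvable. All these operators are self-adjoint on $\mathscr U$ with $0\le G\le I$. Equation (7) contains the generalized Hessian of the penalty from [11, section 3.3]. Following [16], we call $P$ *$\partial P$-semismooth at $v$* if

$$\sup_{G\in\partial P(v+h)}\|P(v+h)-P(v)-Gh\|=o(\|h\|_{\mathscr X}).$$

With $\zeta=n\cdot z$, both (6) and (7) give

$$Az+Bz+n\sigma=Ah,\qquad \sigma=n\cdot(Ah-Az-Bz),\qquad\operatorname{supp}\sigma\subset\{w\le0\}.\tag{8}$$

For (7) we have $\sigma=\gamma\chi\zeta$. For (6), note that $Ah-Az-Bz$ annihilates all $\tilde z$ with $n\cdot\tilde z=0$ near $S$. In this case

$$\langle\sigma,\vartheta\rangle=Q(\zeta,\vartheta)\qquad\text{for all }\vartheta\in\mathscr D\text{ vanishing on }S.\tag{9}$$

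### 3.2 Types of contact points

**Definition 2**

1. A point $x\in F$ is *thin* if $\nabla\zeta(x)\notin\operatorname{ran}W(x)$ for some $\zeta\in\mathscr D$.
2. A point $x\in Z\setminus F$ is *clean* if every vector in $\ker W(x)$ is a sum of vectors from the contingent cone of $Z$ at $x$.
3. Let $d=2$ and use arclength as coordinate. A point $x_0\in Z\setminus F$ is *rocking* if there are $M>0$, a neighborhood $I$ of $x_0$, and points $x_k\ne\tilde x_k$, both tending to $x_0$, such that $\theta_k=w'(x_k)\ne0$ and $r_k(x)=w(x)-w(x_k)-\theta_k(x-x_k)$ satisfies

$$r_k(x)\ge-M|\theta_k|(x-x_k)^2\quad\forall x\in I,\qquad r_k(\tilde x_k)\le M|\theta_k|(\tilde x_k-x_k)^2.\tag{10}$$

A weakly active point is clean if $W(x)$ is definite, or more generally if $Z$ is a manifold near $x$ with tangent space $\ker W(x)$. Near a rocking point, arbitrarily small tilts of the curve produce two contact points or one degenerate contact point. The next two lemmas give explicit ways of excluding thin and rocking points.

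**Lemma 2** *Let $x_0$ be thin. Then $d=3$ and $W(x_0)=0$. Near $x_0$ the set $F$ lies in a $C^1$ curve and $1/|W|$ is $\mu$-integrable. If moreover $v\in C^4$, then $\mu(B_r(x_0))=o(r^2)$.*

*Proof* Let $\zeta$ be as in the definition. By (4), $x_0$ is not an atom of $\mu$, so it is not isolated in $F$. Let $e$ be a limit of unit secant directions of $F$ at $x_0$. Since $\zeta$ and $\nabla w$ vanish on $F$, we have $\nabla\zeta(x_0)\cdot e=0$ and $W(x_0)e=0$. If $e$ spanned $\ker W(x_0)$, then $\nabla\zeta(x_0)$ would lie in $\operatorname{ran}W(x_0)$. Hence $d=3$, $W(x_0)=0$ and $\nabla\zeta(x_0)\ne0$. The curve is $\{\zeta=0\}$. Integrability follows from $\nabla\zeta\cdot W^\dagger\nabla\zeta\ge|\nabla\zeta|^2/|W|$, which holds $\mu$-a.e. near $x_0$.

In a chart with $x_0=0$ we obtain $\mu(B_r)\le o(1)\sup_{B_r}|D^2w|$. It remains to prove $D^2w=O(|x|^2)$. Fix an irrational $\alpha\in(0,s-2)$. By Sobolev embedding, $D^2w=O(|x|^\alpha)$. Suppose that $D^2w=O(|x|^\beta)$ for a positive integer multiple $\beta<2$ of $\alpha$, so that $\mu(B_r)\le cr^\beta$. We show that $\beta$ can be replaced by $\beta'=\min(\beta+\alpha,2)$.

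Let $K(x,y)$ be a second $x$-derivative of the kernel of $A^{-1}$. It is the kernel of an operator of order less than $-2-\alpha$. Hence it is bounded and continuous, and $|\partial_x^lK(x,y)|\le c|x-y|^{\alpha-l}$ for $l\ge1$ [15, chapter VI, §4]. In particular it is $\alpha$-Hölder in $x$. Subtract the Taylor polynomial of $K(\cdot,y)$ at $0$ of degree $N=\lfloor\beta+\alpha\rfloor$, whose coefficients are $\mu$-integrable. The remainder is bounded by

$$c|x|^{N+1}|y|^{\alpha-N-1}\quad\text{if }|y|\ge2|x|,\qquad c|x|^\alpha+c\sum_{l=1}^N|x|^l|y|^{\alpha-l}\quad\text{if }|y|<2|x|.$$

Summation over dyadic annuli shows that its $\mu$-integral is $O(|x|^{\beta+\alpha})$. Since $\tau=\mathrm{id}+v+A^{-1}(n\mu)$, the function $D^2\tau$ is a polynomial up to $O(|x|^{\beta'})$. By integration the same holds for $D\tau$ and $\tau$. The chain rule gives $D^2w(x)=L(x)+O(|x|^{\beta'})$ with $L$ linear.

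If $\beta'\le1$, we are done. Otherwise $r^{-3}w(rx)$ converges in $C^2_{loc}$ to a nonnegative cubic form with Hessian $L$, so $L=0$. Finitely many steps prove the claim. □

**Lemma 3** *Let $d=2$ and $x_0\in Z\setminus F$. If $w''/|w'|\to+\infty$ as $x\to x_0$ within $\{w'\ne0\}$, then $x_0$ is not rocking. This applies if $w$ vanishes near $x_0$, or if $w$ is $C^N$ near $x_0$ with $w^{(N)}(x_0)\neq0$ for some $N$.*

*Proof* Suppose that (10) holds. After passing to a subsequence and reflecting, $\theta_k>0$. Let $K>4M$. Near $x_0$ the function $e^{-Kx}\max(w',0)$ is nondecreasing. Hence $(w'(x)-\theta_k)/(x-x_k)\ge K\theta_k/2$ for $x\ne x_k$ close to $x_0$ and large $k$. Integration gives $r_k(\tilde x_k)\ge\frac K4\theta_k(\tilde x_k-x_k)^2$, a contradiction. At a zero of order $N$ we have $w''/|w'|\sim(N-1)/|x-x_0|$. □

### 3.3 A curvature identity

We use the following form of Netrusov's theorem [1, Theorem 10.1.1]. Let $g\in H^s(\mathbb R^m)$ and let $K$ be compact. Suppose that for every $l<s$ the derivatives of $g$ of order $l$ vanish on $K$ outside a set of zero $H^{s-l}$-capacity. Then $g$ is the $H^s$-limit of functions $\omega_ig$, where $0\le\omega_i\le1$ and $\omega_i=0$ near $K$.

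**Lemma 4** *Let $\vartheta\in H^s(\Gamma)$ with $\vartheta=0$ and $\nabla\vartheta=0$ on a compact set $K$. Then there are $\vartheta_i\to\vartheta$ in $H^s$ that vanish near $K$ and satisfy $|\vartheta_i|\le|\vartheta|$.*

*Proof* By a partition of unity we may work in $\mathbb R^m$, $m=d-1$. For $s\le2$ Netrusov's theorem applies directly. For $s>2$ we have to show that $D^2\vartheta=0$ on $K$ outside a set of zero $H^{s-2}$-capacity.

By [1, Theorem 6.2.1], all points outside such a set are $L^q$-Lebesgue points of $D^2\vartheta$ for some $q>m$. By Morrey's inequality, $\nabla\vartheta$ is differentiable at these points with derivative $D^2\vartheta$. Let $K'$ be the set of these points in $K$ at which $D^2\vartheta\ne0$, and recall that $\nabla\vartheta=0$ on $K$.

If $m=1$, each point of $K'$ is isolated in $K$, so $K'$ is countable. If $m=2$, each point of $K'$ is the vertex of a truncated open double cone that misses $K$. Hence $K'$ is covered by countably many Lipschitz arcs. Points in $\mathbb R$ and sets of finite length in $\mathbb R^2$ have zero $H^{1/2}$-capacity [1, section 5.1]. Since $s-2\le\frac12$, the claim follows. □

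This lemma is the reason for the bound $s\le\frac52$. We call $(\zeta,\sigma)\in\mathscr D\times H^{-s}$ a *compatible pair* if $\operatorname{supp}\sigma\subset Z$ and

$$\langle\sigma,\xi\cdot\nabla w\rangle=\int\xi\cdot\nabla\zeta\,d\mu\tag{11}$$

for all smooth $\xi$, and hence for all $\xi\in H^s$. This is the linearization of $\mu\nabla w=0$.

**Lemma 5** *Let $(\zeta,\sigma)$ be compatible. Let $S$ be closed with $F\subset S\subset Z$, and suppose that $\sigma$ is locally a measure on $\Gamma\setminus S$. Then $\langle\sigma,\vartheta\rangle=Q(\zeta,\vartheta)$ for all $\vartheta$ in*

$$\mathscr I=\{\vartheta\in\mathscr D\mid\vartheta=0\text{ on }S\cup\operatorname{supp}\sigma,\ \ \nabla\vartheta(x)\in\operatorname{ran}W(x)\ \ \forall x\in S\}.$$

*Proof* The space $\mathscr I$ is stable under multiplication by smooth functions. Set $E(\vartheta)=\langle\sigma,\vartheta\rangle-Q(\zeta,\vartheta)$ and consider the closed sets $S_r=\{x\in S\mid\operatorname{rank}W(x)\le r\}$. We prove by descending induction on $r=d-1,\dots,-1$ that

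$$E(\vartheta)=0\quad\text{for all }\vartheta\in\mathscr I\text{ that vanish near }S_r.\tag{$*_r$}$$

Since $S_{-1}=\emptyset$, this gives the lemma. For $r=d-1$ we have $S_r=S$, and both terms of $E(\vartheta)$ are zero. Now assume $(*_r)$ for some $r\ge0$.

*Step 1: $E(\vartheta)=0$ if $\vartheta\in\mathscr I$ and $\nabla\vartheta=0$ on $S_r$.* Take $\vartheta_i$ from Lemma 4 with $K=S_r$. At a zero $x$ of $\vartheta$, the inequality $|\vartheta_i|\le|\vartheta|$ gives $\vartheta_i(x)=0$ and $\nabla\vartheta_i(x)=c_i(x)\nabla\vartheta(x)$ with $|c_i(x)|\le1$. Hence $\vartheta_i\in\mathscr I$ and $E(\vartheta_i)=0$. The gradients converge uniformly, so $Q(\zeta,\vartheta_i)\to Q(\zeta,\vartheta)$ by dominated convergence. This proves Step 1. For $r=0$ it also proves $(*_{-1})$, because every $\vartheta\in\mathscr I$ has zero gradient on $S_0$.

*Step 2: local coordinates.* Let $r\ge1$ and let $\vartheta\in\mathscr I$ vanish near $S_{r-1}$. By a partition of unity and $(*_r)$, we may assume that $\vartheta$ is supported in a small neighborhood $N$ of a point $x_0\in S$ with $\operatorname{rank}W(x_0)=r$. Choose coordinates $(x',x'')$ with $x''\in\mathbb R^r$ such that $\partial_{x''}^2w(x_0)$ is invertible. The variable $x'$ is absent if $r=d-1$. Then

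$$\Psi(x)=(x',p),\qquad p=\partial_{x''}w(x),$$

is a local $C^1$ diffeomorphism of class $H^s$. Cutting off its difference from its linearization extends it to a global one. Since $s>\frac{d-1}2+1$, composition with $\Psi$ and $\Psi^{-1}$ is bounded on $H^s$ [9]. We take $N$ such that $\Psi(N)$ is a product of balls, the second one centered at $p=0$. Note that $Z\cap N\subset\{p=0\}$.

*Step 3: splitting.* In the new coordinates write $\vartheta=\vartheta^o+\vartheta^e$, with parts that are odd and even under $p\mapsto-p$. Mollification with an even kernel approximates $\vartheta^o$ in $H^s$ by smooth odd functions. By Taylor's formula these have the form $\sum_la_lp_l$. After multiplication by a fixed cutoff, the coefficients $a_l$ are smooth, compactly supported in $\Psi(N)$, and uniformly convergent on $\{p=0\}$.

In the original coordinates this says that $\xi_i\cdot\nabla w\to\vartheta^o$ in $H^s$, with fields $\xi_i\in H^s$ that converge uniformly on $Z$ to some $\xi$. Thus $\vartheta^o=0$ and $\nabla\vartheta^o=W\xi$ on $Z$. Hence $\vartheta^o\in\mathscr I$, and (11) gives

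$$\langle\sigma,\vartheta^o\rangle=\int\xi\cdot\nabla\zeta\,d\mu=Q(\zeta,\vartheta^o).$$

It follows that $\vartheta^e\in\mathscr I$ as well. At a point of $S_r\cap N$, the range of $W$ is spanned by the vectors $\nabla p_l$. Therefore the $x'$-derivative of $\vartheta$ in the new coordinates vanishes there. On $\{p=0\}$ we have $\vartheta^e=\vartheta$ and $\partial_p\vartheta^e=0$. So $\nabla\vartheta^e=0$ on $S_r$, and Step 1 yields $E(\vartheta^e)=0$. □

Compatible pairs arise as limits of the linearized problems. From now on an index $k$ marks the objects formed at $P_{\gamma_k}(v_k)$.

**Lemma 6** *Let $v_k,\gamma_k$ be as in Lemma 1(ii), let $G_k\in\partial P_{\gamma_k}(v_k)$, and let $h_k\to h$ in $\mathscr U$. Set $z_k=G_kh_k$ and $\zeta_k=n_k\cdot z_k$, and define $\sigma_k$ by (8). Along a subsequence, $z_k\rightharpoonup z$ in $\mathscr U$ and $\sigma_k\rightharpoonup\sigma$ in $H^{-s}$. With $\zeta=n\cdot z$, the pair $(\zeta,\sigma)$ is compatible, and*

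$$Az_k+Bz_k+n\sigma_k\to Ah\ \text{ in }\mathscr U^*,\qquad\liminf_k\langle\sigma_k,\zeta_k\rangle\ge Q(\zeta).\tag{12}$$

*Proof* The sequences $z_k$ and $\sigma_k$ are bounded, so we may assume weak convergence. By Lemma 1, $w_k\to w$ and $n_k\to n$ in $H^{s+1}$, and $B_k\to B$ in norm. This gives the first part of (12), the inclusion $\operatorname{supp}\sigma\subset Z$, and $\zeta_k\to\zeta$ in $C^1$. It also gives $\langle\sigma_k,\xi\cdot\nabla w_k\rangle\to\langle\sigma,\xi\cdot\nabla w\rangle$ for smooth $\xi$. We may assume that the $\gamma_k$ are all infinite or all finite.

In the first case $\int|\zeta_k|\,d\mu_k=0$, so $\zeta=0$ on $F$. Passing to the limit in (9) and (5) gives (11). Moreover $\langle\sigma_k,\zeta_k\rangle=Q_k(\zeta_k)$, and the lower bound follows from the supremum in (4).

In the second case the Cauchy–Schwarz inequality gives

$$\Big(\int|\zeta_k|\,d\mu_k\Big)^2\le\langle\sigma_k,\zeta_k\rangle\int(w_k)_-\,d\mu_k\to0,$$

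so again $\zeta=0$ on $F$. The density $\mu_k$ is Lipschitz with $\nabla\mu_k=-\gamma_k\chi_k\nabla w_k$ almost everywhere. Hence

$$\gamma_k\int\chi_k\,g\,\xi\cdot\nabla w_k\,dx=\int\operatorname{div}(g\xi)\,d\mu_k\qquad\forall g\in C^1 .$$

The choice $g=\zeta_k$ yields (11). The choice $g=\xi\cdot\nabla w_k$ yields $\gamma_k\int\chi_k(\xi\cdot\nabla w_k)^2dx\to\int\xi\cdot W\xi\,d\mu$. Expanding $\gamma_k\int\chi_k(\zeta_k-\xi\cdot\nabla w_k)^2dx\ge0$ and using (4) gives the lower bound.

In both cases the lower bound implies $Q(\zeta)<\infty$. □

### 3.4 Semismoothness of the projection

**Theorem 1** *Let Assumption 1 hold and $v\in\mathscr X$.*

*(i) If $d=2$, then $P$ is $\partial P$-semismooth at $v$ if and only if there is no rocking point.*

*(ii) If $d=3$, there is no thin point, and every weakly active point is clean, then $P$ is $\partial P$-semismooth at $v$.*

*Proof* Steps 1–5 prove sufficiency in both dimensions. By Lemma 2 there is no thin point in either case. Let $v_k=v+t_kh_k$ with $t_k\downarrow0$ and $\|h_k\|_{\mathscr X}=1$, and let $G_k\in\partial P(v_k)$. Set

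$$z_k=G_kh_k,\qquad y_k=\frac{u_k-u}{t_k},\qquad\eta_k=\frac{w_k-w}{t_k},\qquad\nu_k=\frac{\mu_k-\mu}{t_k}.$$

It suffices to show that $y_k-z_k\to0$ along a subsequence.

*Step 1: weak limits.* We may assume that $h_k\to h$ in $\mathscr U$ and that the conclusions of Lemma 6 hold. The sequence $y_k$ is bounded in $\mathscr U$. Since $\mu_k=n_k\cdot A(u_k-v_k)$, the sequence $\nu_k$ is bounded in $H^{-s}$. Let $y_k\rightharpoonup y$ and $\nu_k\rightharpoonup\nu$. We have $\eta_k-n\cdot y_k\to0$ in $H^s$, so $\eta_k\to\eta:=n\cdot y$ in $C^1$. Taking difference quotients in (3) gives

$$Ay_k+By_k-n\nu_k\to Ah\ \text{ in }\mathscr U^*,\qquad Ay+By-n\nu=Ah.\tag{13}$$

On $Z$ we have $\eta_k\ge0$, and on $Z_k$ we have $\eta_k\le0$. Hence $\eta\ge0$ on $Z$, and all accumulation points of sequences $x_k\in Z_k$ lie in

$$Z_\eta=\{x\in Z\mid\eta(x)=0\}.$$

Thus $\operatorname{supp}\sigma\subset Z_\eta$ and $\operatorname{supp}\nu\subset F\cup Z_\eta$. On $\Gamma\setminus F$ the $\nu_k=\mu_k/t_k$ are nonnegative and bounded in $H^{-s}$. So they have locally bounded mass there, and $\nu$ is locally a measure on $\Gamma\setminus F$.

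*Step 2: the pair $(\eta,-\nu)$ is compatible.* By complementarity,

$$-\langle\nu_k,\eta_k\rangle=t_k^{-2}\Big(\int w_k\,d\mu+\int w\,d\mu_k\Big).$$

The left side is bounded. Hence $\int\eta_k\,d\mu=O(t_k)$, and so $\eta=0$ on $F$.

Fix a smooth $\xi$. For $x\in F$ we expand $w_k(\exp_x(-t_k\xi))\ge0$, using $\nabla w_k(x)=t_k\nabla\eta_k(x)$. For $x\in F_k$ we expand $w(\exp_x(t_k\xi))\ge0$, using $\nabla w(x)=-t_k\nabla\eta_k(x)$. Since $w_k\to w$ in $C^2$, both $t_k^{-2}w_k$ on $F$ and $t_k^{-2}w$ on $F_k$ are bounded below by $\xi\cdot\nabla\eta-\frac12\xi\cdot W\xi-o(1)$, uniformly in $x$. Integration and (4) give

$$\liminf_k\big(-\langle\nu_k,\eta_k\rangle\big)\ge Q(\eta).\tag{14}$$

In particular $\eta\in\mathscr D$. Finally, $\mu_k\nabla w_k=0=\mu\nabla w$ implies $\nu_k\nabla w_k+\mu\nabla\eta_k=0$. Since $\nabla w_k\to\nabla w$ in $H^s$, we obtain (11) for $(\eta,-\nu)$.

*Step 3: two identities.* The function $\eta$ vanishes on $F\cup\operatorname{supp}\nu$. So does $\zeta$, because $\zeta_k=0$ on $F_k$ and $\zeta_k\to\zeta$ uniformly. As there is no thin point, both gradients lie in $\operatorname{ran}W$ everywhere on $F$. Lemma 5 with $S=F$ gives

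$$-\langle\nu,\eta\rangle=Q(\eta),\qquad-\langle\nu,\zeta\rangle=Q(\eta,\zeta).\tag{15}$$

*Step 4: the identity $\langle\sigma,\eta\rangle=Q(\zeta,\eta)$.* Let first $d=3$. At $x\in Z_\eta\setminus F$ the function $\eta|_Z$ has a minimum, so $\nabla\eta(x)$ is nonnegative on the contingent cone of $Z$. Since $x$ is clean, $\nabla\eta(x)\perp\ker W(x)$. Lemma 5 with $S=Z_\eta$ gives the identity.

Now let $d=2$ and $S=F\cup\{x\in Z_\eta\mid\eta'(x)=0\}$. To apply Lemma 5, it suffices to show that $\sigma$ is a multiple of $\delta_{x_0}$ near each $x_0\in Z_\eta\setminus S$. Choose an open interval $I\ni x_0$ whose closure misses $F$ and contains no other zero of $\eta$.

The distributions $A(y_k-h_k)$ are bounded in $\mathbf H^{-s}$. Near $\bar I$ they equal the bounded measures $n_k\nu_k$. By pseudolocality, $y_k$ and hence $\eta_k$ are bounded in $C^2(\bar I)$.

If $Z_k\cap I$ is empty for infinitely many $k$, then $\sigma=0$ on $I$. Otherwise choose $x_k\in Z_k\cap I$. Every such sequence tends to $x_0$. Since $w_k'(x_k)=0$, we have $\theta_k:=w'(x_k)=-t_k\eta_k'(x_k)$, so $|\theta_k|$ is comparable to $t_k$. Taylor expansion of $\eta_k$ shows that the function $r_k$ of Definition 2 satisfies

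$$|r_k(x)-w_k(x)|\le ct_k(x-x_k)^2\qquad\forall x\in I .$$

As $w_k\ge0$, the first inequality in (10) holds. Suppose that along a subsequence $w_k$ had a second zero in $I$, or that $w_k''(x_k)/t_k$ were bounded. Taking for $\tilde x_k$ that zero, or a point sufficiently close to $x_k$, we would obtain the second inequality in (10). Since $x_0$ is not rocking, we conclude that

$$Z_k\cap I=\{x_k\}\ \text{ for large }k,\qquad w_k''(x_k)/t_k\to\infty .$$

Let $\varphi,\psi\in C_c^\infty(I)$ with $\varphi(x_0)=0$ and $\psi=1$ near $x_0$. By (9) and $\mu_k(I)=O(t_k)$,

$$\langle\sigma_k,\varphi-\varphi(x_k)\psi\rangle=\frac{\mu_k(\{x_k\})}{w_k''(x_k)}\,\zeta_k'(x_k)\varphi'(x_k)\to0 .$$

Hence $\langle\sigma,\varphi\rangle=0$, as required.

*Step 5: strong convergence.* Test the two relations in (13) with $y_k$ and $y$, respectively. By (14), (15) and the compactness of $B$,

$$\limsup_k\|y_k\|^2\le(h,y)-\langle By,y\rangle-Q(\eta)=\|y\|^2 .$$

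Thus $y_k\to y$. Next subtract the second relation in (13) from the first one in (12), and test with $z_k-y$. Using $B\ge0$, the lower bound in (12), and Steps 3 and 4, we find

$$\limsup_k\|z_k-y\|^2\le-\liminf_k\langle\sigma_k+\nu,\zeta_k-\eta\rangle\le-Q(\zeta)+2Q(\zeta,\eta)-Q(\eta)\le0 .$$

So $z_k\to y$, which proves sufficiency.

*Step 6: necessity for $d=2$.* Let $x_0=0$ be rocking. We may assume $\theta_k>0$, and we note that $\theta_k\to0$. Set

$$p_k(x)=-w(x_k)/\theta_k-(x-x_k)+M(x-x_k)^2 .$$

By (10), $w+\theta_kp_k\ge0$ on $I$. Evaluation at $0$ gives $0\le w(x_k)/\theta_k\le x_k+Mx_k^2$, so $p_k\to p:=-x+Mx^2$. Choose $J=[-r,r]\subset I\setminus F$ with $r<1/M$ such that $\tau(J)$ lies in a tubular neighborhood of $\partial C$ on which $b$ is the signed distance. Since $p\ge0$ on $Z\cap J$, this set lies in $[-r,0]$. Therefore $p-2Mx^2>0$ on $(Z\cap J)\setminus\{0\}$.

The quotient $(w+\theta_kp_k)/(\theta_k(x-x_k)^2)$ extends continuously to $J$. By (10) its minimum $\kappa_k$ lies in $[0,2M]$. Let it be attained at $x_k^*$, and put $q_k=p_k-\kappa_k(x-x_k)^2$. Then $w+\theta_kq_k$ is nonnegative on $J$ and vanishes at $x_k$ and $x_k^*$. If these points coincide, its second derivative vanishes there too. By the preceding paragraph, $w+\theta_kq_k$ is positive on any given compact subset of $J\setminus\{0\}$ for large $k$. Hence $x_k^*\to0$.

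Take a cutoff $0\le\psi\le1$ supported in the interior of $J$ and equal to one near $0$. Set

$$u_k=u+\theta_k\psi q_kn,\qquad\mu_k=\mu+\theta_k(\delta_{x_k}+\delta_{x_k^*}),\qquad v_k=u_k-A^{-1}(n\mu_k).$$

For large $k$ we have $n_k=n$ and $w_k=w+\theta_k\psi q_k\ge0$. Lemma 1 gives $u_k=P(v_k)$, and $0<\|v_k-v\|_{\mathscr X}\le c\theta_k$.

Let $G_k\in\partial P(v_k)$ and $\zeta_k=n\cdot G_k(v_k-v)/\theta_k$. Then $\zeta_k'$ has a zero between $x_k$ and $x_k^*$. This follows from Rolle's theorem if the points differ, and from $Q_k(\zeta_k)<\infty$ if they coincide. Since $\zeta_k$ is bounded in $H^s$, we get $\zeta_k'(0)\to0$. On the other hand, the derivative of $n\cdot(u_k-u)/\theta_k$ at $0$ tends to $-1$. Thus $\|u_k-u-G_k(v_k-v)\|\ge c\theta_k$, and semismoothness fails. □

**Corollary 1** *Under Assumption 1, $P$ is $\partial P$-semismooth at $v\in\mathscr X$ in each of the following cases.*

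1. *$d=2$ and $Z=F$.*
2. *$d=2$, $v\in C^\infty$, and $w$ has no weakly active zero of infinite order.*
3. *$d=2$, $A=(1-\Delta_\Gamma)^2$, and $\Gamma$, $\partial C$ and $v$ are real analytic.*
4. *$d=3$, $v\in C^4$, $Z=F$, and $\limsup_{r\to0}r^{-2}\mu(B_r(x))>0$ at every $x\in Z$ with $W(x)=0$.*

*Proof* Outside $F$ we have $A(u-v)=0$. Hence $w$ is smooth there in case 2 and analytic there in case 3. Apply Lemmas 2 and 3. □

### 3.5 Continuity of the differential and the Moreau–Yosida limit

**Theorem 2** *Let Assumption 1 hold, let $v\in\mathscr X$, and set $G=G_F$. The following are equivalent.*

*(a) $Z=F$ and there is no thin point.*

*(b) $G_k\to G$ in $\mathscr L(\mathscr X,\mathscr U)$ whenever $v_k\to v$ in $\mathscr X$, $\gamma_k\in(0,\infty]$ tends to $\infty$, and $G_k\in\partial P_{\gamma_k}(v_k)$.*

*In this case, for every $\varepsilon>0$ there are $\gamma_0<\infty$ and an $\mathscr X$-ball around $v$ on which*

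$$\|P_\gamma(v^1)-P_\gamma(v^2)-G(v^1-v^2)\|\le\varepsilon\|v^1-v^2\|_{\mathscr X}\qquad\forall\gamma\in[\gamma_0,\infty].\tag{16}$$

*Proof* Assume (a). Since $\mathscr X\hookrightarrow\mathscr U$ is compact, it suffices to show that $z_k=G_kh_k\to Gh$ along a subsequence whenever $h_k\to h$ in $\mathscr U$. Take $z,\zeta,\sigma$ from Lemma 6. Lemma 5 with $S=F=Z$ gives $\langle\sigma,n\cdot\tilde z\rangle=Q(\zeta,n\cdot\tilde z)$ for all $\tilde z\in\mathscr U_F$. So $z$ solves (6), that is, $z=Gh$. By (12),

$$\limsup_k\|z_k\|^2\le(h,z)-\langle Bz,z\rangle-Q(\zeta)=\|z\|^2 .$$

This proves (b).

Conversely, suppose that $x\in Z\setminus F$. Take a smooth $\varphi$ that vanishes near $F$ and has $\varphi(x)=1$. Then $G_F(\varphi n)=\varphi n\ne G_Z(\varphi n)$, so (b) fails.

Suppose next that $x$ is thin, so that $W(x)=0$. The points $v_k=v-k^{-1}A^{-1}(n\delta_x)$ tend to $v$ in $\mathscr X$. They have projection $u$ and multiplier $\mu+k^{-1}\delta_x$. Hence the bounded linear map $\ell(z)=\nabla(n\cdot z)(x)$ vanishes on the range of every $G_k\in\partial P(v_k)$. If (b) held, then $\ell G=0$. Since $G$ is self-adjoint, it would annihilate the Riesz representatives of the components of $\ell$. By (6), $\ell$ would then vanish on $\mathscr U_F$. This contradicts thinness.

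It remains to prove (16). Let $\gamma<\infty$ and $h=v^1-v^2$. The curve $u(t)=P_\gamma(v^2+th)$ is Lipschitz in $\mathscr U$, so it is differentiable almost everywhere and is the integral of its derivative. At a point of differentiability, the right derivative of $w_-$ in $L^2$ is $-\chi\dot w$ with

$$\chi=1_{\{w<0\}}+1_{\{w=0,\ \dot w<0\}}.$$

Differentiating (3) gives $\dot u(t)=G_th$ for some $G_t\in\partial P_\gamma(v^2+th)$. Now (b) implies (16) for finite $\gamma$. Letting $\gamma\to\infty$ gives the remaining case. □

### 3.6 Solving the shape optimization problem

The Newton step for (2) is

$$u^+=u-(I-G\Phi'(u))^{-1}R_\gamma(u),\qquad R_\gamma(u)=u-P_\gamma(\Phi(u)),\qquad G\in\partial P_\gamma(\Phi(u)).\tag{17}$$

For $\gamma=\infty$ it can be written as $u^+=P(\Phi(u))+z$, where $z\in\mathscr U_S$ solves

$$a(z,\tilde z)+f''(u)[z,\tilde z]=f''(u)[R_\infty(u),\tilde z]\qquad\forall\tilde z\in\mathscr U_S,$$

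with $a$ and $\mathscr U_S$ formed at $P(\Phi(u))$. Once $f'(u)$ is known, a step thus requires one projection, which does not involve the state equation, and one symmetric linear system. For $\gamma<\infty$ the step differs from the one in [11] by the evaluation of $P_\gamma$.

Let $\bar u\in\mathscr O$ be a stationary point of (1). We form $n,B,Q$ and $\mathscr U_F$ at $\bar v=\Phi(\bar u)$.

**Assumption 3** *$j''(\bar u)[z,z]+\langle Bz,z\rangle+Q(n\cdot z)>0$ for all $z\in\mathscr U_F\setminus\{0\}$.*

This is implied by positive definiteness of $j''(\bar u)$, which is the condition used in [11, Assumption 10].

**Theorem 3** *Let Assumptions 1–3 hold.*

*(i) Suppose that $P$ is $\partial P$-semismooth at $\bar v$, as in Theorem 1. Then (17) with $\gamma=\infty$ is well defined and converges q-superlinearly in $\mathscr U$ to $\bar u$ from all starting points near $\bar u$.*

*(ii) Suppose that $\bar v$ satisfies condition (a) of Theorem 2. For every $\varepsilon>0$ there are $\rho>0$ and $\gamma_0<\infty$ with the following property. For each $\gamma\in[\gamma_0,\infty]$, equation (2) has exactly one solution $u_\gamma$ with $\|u_\gamma-\bar u\|\le\rho$, and*

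$$\|u^+-u_\gamma\|\le\varepsilon\|u-u_\gamma\|\qquad\text{whenever }\|u-\bar u\|\le\rho .$$

*Moreover $u_\gamma\to\bar u$ as $\gamma\to\infty$.*

*(iii) In the situation of (ii), let $u^0$ be close enough to $\bar u$, and let $\gamma_k\to\infty$ be any sequence with sufficiently large infimum. If $u^{k+1}$ results from $u^k$ by one step (17) with $\gamma=\gamma_k$, then $u^k\to\bar u$ and $\|u^{k+1}-u_{\gamma_k}\|=o(\|u^k-u_{\gamma_k}\|)$.*

*Proof* We first show that the operators $I-G\Phi'(u)$ have uniformly bounded inverses for $u$ near $\bar u$ and large $\gamma\le\infty$. They are compact perturbations of the identity, so a uniform lower bound suffices.

If there is none, we find $u^k\to\bar u$, $\gamma_k\to\infty$, operators $G_k\in\partial P_{\gamma_k}(\Phi(u^k))$ and unit vectors $e_k\rightharpoonup e$ such that $z_k=G_k\Phi'(u^k)e_k$ satisfies $e_k-z_k\to0$. Since $\Phi'(u^k)e_k\to\Phi'(\bar u)e$ in $\mathscr U$, Lemma 6 applies with $z=e$. It gives $e\in\mathscr U_F$, and testing (12) with $z_k$ gives

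$$1+\langle Be,e\rangle+Q(n\cdot e)\le-f''(\bar u)[e,e].$$

Thus $e\ne0$. As $\|e\|\le1$, this contradicts Assumption 3.

(i) Semismoothness, the bound $\|G\|\le1$ and $\Phi\in C^1(\mathscr O,\mathscr X)$ imply

$$R_\infty(u)-(I-G\Phi'(u))(u-\bar u)=o(\|u-\bar u\|),$$

uniformly in $G\in\partial P(\Phi(u))$. Hence $\|u^+-\bar u\|=o(\|u-\bar u\|)$.

(ii) Let $H=I-G_F\Phi'(\bar u)$ and let $\varepsilon'>0$ be small. By Theorem 2 there are $\rho$ and $\gamma_0$ such that, for $\gamma\ge\gamma_0$ and on the closed $\rho$-ball around $\bar u$, the map $R_\gamma-H$ is $\varepsilon'$-Lipschitz and all operators $I-G\Phi'(u)$ lie within $\varepsilon'$ of $H$.

By Lemma 1, $R_\gamma(\bar u)\to0$. After enlarging $\gamma_0$, the map $u\mapsto u-H^{-1}R_\gamma(u)$ is therefore a contraction of the ball into itself. Its fixed point satisfies $\|u_\gamma-\bar u\|\le c\|R_\gamma(\bar u)\|$. The two $\varepsilon'$-estimates give $\|u^+-u_\gamma\|\le c\varepsilon'\|u-u_\gamma\|$ with $c$ independent of $\varepsilon'$ and $\gamma$.

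(iii) Apply (ii) with $\varepsilon=\frac14$ and take $\inf_k\gamma_k$ so large that $\|u_{\gamma_k}-\bar u\|\le\rho/2$ for all $k$. Then

$$\|u^{k+1}-\bar u\|\le\tfrac14\|u^k-\bar u\|+\tfrac54\|u_{\gamma_k}-\bar u\| .$$

So the iterates stay in the ball and converge to $\bar u$. The last claim follows from (ii) with $\varepsilon\to0$. □

Finally we show that strict complementarity is typical. Consider $j^g(u)=j(u)-(g,u)$ with $g\in\mathscr X$. This perturbation preserves Assumption 2. A set is *Gaussian null* if it is null for every nondegenerate Gaussian measure.

**Corollary 2** *Let Assumptions 1 and 2 hold. For all $g\in\mathscr X$ outside a Gaussian null set, $Z=F$ holds at every stationary point $\bar u\in\mathscr O$ of $j^g$ on $\mathscr U_{ad}$ at which $j''(\bar u)$ is positive definite. If $d=2$, all conclusions of Theorem 3 hold at these points.*

*Proof* Since $j''$ is a compact perturbation of the inner product, positive definiteness implies coercivity. The set where it holds is therefore covered by countably many open balls on whose closures $j$ is strongly convex. Fix one that meets $\mathscr U_{ad}$, and let $m(g)$ minimize $j^g$ over the feasible points of its closure. The map $m:\mathscr U\to\mathscr U$ is Lipschitz.

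A Lipschitz map from a separable Banach space to a Hilbert space is Gâteaux differentiable outside a Gaussian null set [13]. Let $g$ be a point of Gâteaux differentiability of $m|_{\mathscr X}$. By density and Lipschitz continuity, $m$ is Hadamard differentiable at $g$ in all directions of $\mathscr U$.

A stationary point $\bar u$ of $j^g$ in the open ball equals $m(g)$. Suppose that $x_0\in Z\setminus F$. Choose a smooth $\varphi\ge0$ with small support disjoint from $F$ and with $\varphi(x_0)=1$. For small $t\ge0$ the point $u_t=\bar u+t\varphi n$ is feasible. By Lemma 1 it is stationary, with the same multiplier, for the parameter $g+\nabla j(u_t)-\nabla j(\bar u)$. Hence $\varphi n\in\operatorname{ran}m'(g)$.

But the nonnegative function $\tilde g\mapsto b(x_0+m(\tilde g)(x_0))$ vanishes at $g$. So $(n\cdot z)(x_0)=0$ for all $z\in\operatorname{ran}m'(g)$, a contradiction. Taking the union of the exceptional sets proves the first claim. The second follows from Lemma 2 and Corollary 1. □

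*Remark:* We do not know whether thin points on surfaces are also absent for almost all data. Design boundaries with end points and orders $s>\frac52$ are not covered by our proofs.

## 4 Examples

### 4.1 Potential flow around a body

We check Assumption 2 for a variant of the model problem in [11] with a closed design boundary. Let $\Omega$ be a bounded smooth domain whose boundary consists of the body surface $\Gamma$ and a disjoint outer boundary $\Gamma_D$. The potential has smooth Dirichlet data on $\Gamma_D$ and zero Neumann data on the body. We track its gradient on a fixed set $\Omega_0\Subset\Omega$, with target $q_d\in L^4(\Omega_0)^d$.

Let $T$ be the harmonic extension with zero values on $\Gamma_D$, multiplied by a smooth cutoff that is one near $\Gamma$ and zero on $\Omega_0$. It is bounded from $\mathbf H^{1/2}$ to $H^1(\Omega)^d$ and from $\mathscr U$ to $H^{s+1/2}(\Omega)^d\subset C^1(\bar\Omega)^d$. Let $\mathscr O$ be an open set on which $\det(I+DTu)>0$ in $\bar\Omega$, and put

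$$\mathcal A(X)=\det(I+X)(I+X)^{-1}(I+X)^{-T}.$$

The transformed state $y=y(u)$ and the functional are given by

$$\int_\Omega\nabla\varphi\cdot\mathcal A(DTu)\nabla y\,dx=0\quad\forall\varphi\in H^1_D(\Omega),\qquad f(u)=\frac1\beta\int_{\Omega_0}|\nabla y-q_d|^2dx,$$

where $\beta>0$ is the Tikhonov parameter and the index $D$ denotes zero trace on $\Gamma_D$.

The coefficient is continuous and the two boundary parts are disjoint. By elliptic $L^p$ theory the state operator is an isomorphism from $W^{1,4}_D$ onto $(W_D^{1,4/3})^*$, and it depends smoothly on $u$. Hence the state $y$ and the adjoint state $p$ are smooth functions of $u$ with values in $W^{1,4}(\Omega)$. In the formula

$$f'(u)h=-\int_\Omega\nabla p\cdot\mathcal A'(DTu)[DTh]\,\nabla y\,dx$$

the factor $DTh$ is thus paired with an $L^2$ function that depends smoothly on $u$. Therefore $f'$ is smooth with values in $\mathbf H^{-1/2}\hookrightarrow\mathbf H^{1-s}$.

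### 4.2 Smooth data without a Newton derivative

The conditions on the contact in Theorem 1 cannot be removed by choosing another differential or a larger norm gap.

Let $C=\{x_d\ge0\}$ and $b(x)=x_d$, so that $n=e_d$ and $B=0$. Define the smooth convex function $g$ by

$$g''(t)=e^{-1/t^2}\sin^2(1/t),\qquad g(0)=g'(0)=0.$$

Let $\Gamma\subset C$ touch $\partial C$ only at the origin. Near the origin let $\Gamma$ be the graph of $g(x_1)$ if $d=2$, and of $g(x_1)+x_2^2$ if $d=3$. Then $P(0)=0$.

**Proposition 1** *In this example let $l\ge s+1$. There is no map $v\mapsto G(v)\in\mathscr L(\mathbf H^l,\mathscr U)$ such that*

$$\|P(v+h)-P(v)-G(v+h)h\|=o(\|h\|_{\mathbf H^l})$$

*holds at every smooth $v$ in an $\mathbf H^l$-neighborhood of $0$.*

*Proof* In the graph chart let $x_k$ be the point with first coordinate $a_k=1/(k\pi)$ and, if $d=3$, second coordinate zero. Then $\theta_k=g'(a_k)>0$, $g''(a_k)=0$ and $0\le g(a_k)/\theta_k\le a_k$.

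The functions $E_k=A^{-1}(n\delta_{x_k})$ are bounded in $\mathscr X$. Let $L_k$ be the first-order Taylor polynomial of $n\cdot E_k$ at $x_k$. With a fixed cutoff $\psi$ equal to one near the origin and a large constant $M$, set

$$h_k=\psi\,\big(-L_k-g(a_k)/\theta_k-(x_1-a_k)+M|x-x_k|^2\big)\,n,\qquad y_k=h_k+E_k .$$

The $h_k$ are bounded in $C^\infty$. By convexity of $g$, the gap function $w_k=w+\theta_k\,n\cdot y_k$ satisfies $w_k(x_k)=0$ and $w_k\ge\theta_k|x-x_k|^2$ on a fixed neighborhood of the origin. For large $k$ it is positive elsewhere. Hence $P(\theta_kh_k)=\theta_ky_k$, with $\mu_k=\theta_k\delta_{x_k}$ and $Z_k=F_k=\{x_k\}$. Moreover

$$0<\partial_1^2w_k(x_k)\le c\theta_k,\qquad\partial_1(n\cdot y_k)(x_k)=-1 .$$

By Theorem 2, $P$ is differentiable at $\theta_kh_k$. Let $z_k$ be its derivative in the direction $h_k$, and let $\zeta_k=n\cdot z_k$.

Suppose that $G$ exists. Its defining property at $\theta_kh_k$ gives $G((\theta_k+t)h_k)h_k\to z_k$ as $t\downarrow0$. Its defining property at $0$, applied to $(\theta_k+t_k)h_k$ with sufficiently small $t_k>0$, then gives $y_k-z_k\to0$. In particular $\partial_1\zeta_k(x_k)\to-1$. By (4),

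$$Q_k(\zeta_k)\ge\frac{\theta_k\,(\partial_1\zeta_k(x_k))^2}{\partial_1^2w_k(x_k)}\ge c>0$$

for large $k$. On the other hand, (6) and $\zeta_k(x_k)=0$ give

$$Q_k(\zeta_k)=(h_k-z_k,z_k)=-(E_k,z_k)+o(1)=-\zeta_k(x_k)+o(1)\to0 .$$

This is a contradiction. □
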